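# Minimax estimation of the extreme-value index in a conditional location-scale family of short-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model $Y=a(x)+b(x)Z$ with heavy-tailed $Z$, the tail-index can, under suitable conditions, be estimated as fast as if the errors were observed. We determine what the covariate costs when $Z$ has a finite endpoint and extreme-value index $\gamma<0$. The functions $a$ and $b$ are $s$-Hölder on $[0,1]^d$, the error density satisfies a differentiated second-order condition with parameter $\rho<0$, and $s$ and $\rho$ are known. The iid rate is attainable if $d/s<2\rho/\gamma+(-1/\gamma-2)_+$, and a power of $n$ is lost if the inequality is reversed. We find the minimax rate on both sides of this threshold, up to an arbitrarily small power of $n$. The bounds match for all $s,d,\gamma,\rho$ under random design, and on a regular grid when $s\le1$ or an explicit inequality holds. Four regimes appear. In two of them, the optimal estimator examines the tail at a resolution finer than the error made in locating the endpoint.

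**Keywords:** Extreme-value index, location-scale model, boundary regression, minimax rate, U-statistic

**MSC:** 62G32, 62G08, 62C20

## 1 Introduction

For independent and identically distributed (iid) observations, the best rate for estimating the extreme-value index $\gamma$ is $n^{\rho/(1-2\rho)}$, where $\rho<0$ is the second-order parameter [5, 10]. When the response depends on a covariate, local estimators are slower. Ahmad, Deme, Diop and Girard [1] asked how much of this loss a location-scale model removes. For heavy tails, a one-dimensional equidistant design and a Lipschitz condition, they showed that the Hill estimator computed on kernel residuals recovers the iid rate when $\rho\ge-1$. Residual-based inference was then extended to extreme quantiles and expectiles [2, 7]. In these works the largest errors are spread over a range that tends to infinity, so the regression error is small in comparison.

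For $\gamma<0$, the information lies in a shrinking layer below an unknown frontier, and the regression error may exceed the width of that layer. Estimation of the frontier is well understood [6, 9, 11], but the index has mostly played an auxiliary role. It is estimated locally in [11], to the accuracy needed for bandwidth selection. The empirical distribution of the residuals is studied in [6], where its tail at the endpoint is left for future work. To our knowledge, the optimal rate for a negative index in such models has not been determined.

We determine its exponent, for Hölder location and scale functions and for error densities that are smooth below the endpoint. The iid rate survives up to an explicit smoothness threshold, beyond which three other rates occur. The threshold is established for random designs and for regular grids. The exponent is established for all parameter values under random design. On grids, a range of parameters with smoothness $s>1$ remains open; it is specified in Theorem 1.

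Several tools have antecedents in variance estimation. Close pairs of design points are used in [3, 12, 13]. Aronow and Lopatto [3] correct the pairs by a local fit when $s>1$, and their lower bound uses products of linear factors, as does ours. Randomizing the regression function at the mesh of a grid is an idea of [15]. Our bias cancellation is a form of Prony's method, related to the generalized jackknife of [8], and our perturbation of the error density adapts that of [10]. The main new step is Proposition 3. It shows that, under a random frontier, information on the finest part of the tail is carried only by small clusters of observations near the endpoint, and it bounds that information.

Section 2 presents the model and Section 3 the estimator. The theorems are stated in Section 4 and illustrated in Section 5. The Appendix contains the proofs.

## 2 Conditional location-scale family of short-tailed distributions

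We observe
$$Y_i=a(x_i)+b(x_i)Z_i,\qquad x_i\in[0,1]^d,\quad i=1,\dots,n,\tag{1}$$
where the $Z_i$ are iid with survival function $\bar F_Z$. Let $q_Z(\mu)=\inf\{z:\bar F_Z(z)\le\mu\}$. As in [1], identifiability is obtained by fixing $0<\mu_3<\mu_2<\mu_1<1$ and requiring
$$q_Z(\mu_2)=0,\qquad q_Z(\mu_3)-q_Z(\mu_1)=1.\tag{2}$$
The variable $Z$ has a finite upper endpoint $z^*$. With $T=z^*-Z$ and the frontier $g=a+z^*b$, model (1) reads $Y_i=g(x_i)-b(x_i)T_i$. Near zero, $T$ has density
$$f(t)=t^{\alpha-1}\ell(t),\qquad \ell(t)=\ell(0)+O(t^\beta),\qquad \alpha=-1/\gamma,\quad\beta=\rho/\gamma .\tag{3}$$
Constant $b$ gives the boundary regression model of [6].

Two designs are considered.

**(F)** The $x_i$ form the grid $\{1/n_0,2/n_0,\dots,1\}^d$, with $n=n_0^d$.

**(R)** The $x_i$ are iid and independent of the errors, with a fixed density bounded away from zero and infinity.

The functions $a$ and $b$ have Hölder smoothness $s>0$. The norm $\|\cdot\|_s$ is the sum of the sup-norms of the derivatives of order at most $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Put $D=d/s$, $s_*=s\wedge1$, $\bar\alpha=\alpha\wedge2$ and
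$$\lambda_0=\frac1{\bar\alpha+D},\qquad \kappa=\frac d{s_*}+2\beta+2\alpha+(2\alpha-1)_+,\qquad \nu=\frac{\big(D-2\beta-2(\alpha-2)_+\big)_+}{\kappa}.$$
The sequence $\eta=n^{-\lambda_0}$ is the faster of the frontier rate $n^{-s/(\alpha s+d)}$ and the regression rate $n^{-s/(2s+d)}$. It satisfies
$$n^2\eta^{D+2\alpha+2\beta}=\eta^{-(D-2\beta-2(\alpha-2)_+)}.\tag{4}$$
Finally, let
$$\lambda=\min\Big\{\frac1{\alpha+2\beta},\ \lambda_0(1+\nu)\Big\}\ \text{ under (R)},\qquad \lambda=\min\Big\{\frac1{\alpha+2\beta},\ \lambda_0(1+\nu),\ \frac1D\Big\}\ \text{ under (F)}.\tag{5}$$
The rate in our theorems is $n^{-\beta\lambda}$.

## 3 Inference

The procedure uses $s$, $\rho$, the constant $L$ of Section 4, an interval $[\gamma_-,\gamma_+]\subset(-\infty,0)$ containing $\gamma$, a small $\epsilon>0$ and an integer $M\ge1/\epsilon$. Let $\psi$ be a smooth probability density supported in $[1,2]$, and let $\check\psi(y)=\int\psi(\omega)\cos(\omega y)\,d\omega$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Denote by $\mathcal Q_\theta$ the partition of $[0,1]^d$ into cubes of side $1/\lceil n^{1/(\theta s+d)}\rceil$.

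There are four building blocks, each computed on a subsample $I$.

**(i) Frontier from quantiles.** Let $t_n=n^{-1/(2+D)}\log n$. For $j=1,2,3$, choose $\hat q_j$ with $\|\hat q_j\|_s\le2L$ such that, in every cube of $\mathcal Q_2$, the proportion of observations with $Y_i>\hat q_j(x_i)$ is within $t_n$ of $\mu_j$. Following [1], put $\hat a=\hat q_2$ and $\hat b=\hat q_3-\hat q_1$. Then set
$$\hat g_1=\hat a+\hat z\,\hat b,\qquad \hat z=\max_{i\in I}\frac{Y_i-\hat a(x_i)}{\hat b(x_i)}.$$

**(ii) Frontier from maxima.** Given a value $\tilde\alpha$, let $t_n'=n^{-1/(\tilde\alpha+D)}(\log n)^{2/\tilde\alpha}$. Choose $\hat g_2$ with $\|\hat g_2\|_s\le2L^2$ and
$$0\le\min_{i\in I,\ x_i\in Q}\{\hat g_2(x_i)-Y_i\}\le t_n'\quad\text{for every }Q\in\mathcal Q_{\tilde\alpha}.$$

In (i) and (ii), we take the first admissible function in a fixed countable subset of the Hölder ball that is dense for the sup-norm.

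**(iii) Tail statistics.** Given a frontier estimator $\hat g$, let $\hat T_i=\hat g(x_i)-Y_i$ and
$$U_1(u)=\sum_{i\in I}\psi\Big(\frac{\hat T_i}u\Big),\qquad U_2(u)=\sum_{\substack{i<l\text{ in }I\\|x_i-x_l|\le5h}}\chi\Big(\frac{\hat T_i}V\Big)\chi\Big(\frac{\hat T_l}V\Big)\check\psi\Big(\frac{\hat T_i-\hat T_l}u\Big).$$
The leading term of the mean of $U_p(u)$ is proportional to $u^{p\alpha}$.

**(iv) Extraction of the index.** Define polynomials $\pi_k$ by $\prod_{j=0}^M(X-2^{-j}z)=\sum_{k=0}^{M+1}\pi_k(z)X^k$. Let $z_p$ be the real root of
$$z\mapsto\sum_{k=0}^{M+1}\pi_k(z)\,U_p(2^ku)\tag{6}$$
closest to $U_p(2u)/U_p(u)$. Let $\hat\alpha_p$ be the projection of $p^{-1}\log_2z_p$ onto the range of $\alpha$. If any step is undefined, the estimator takes a fixed value in that range.

Now split the sample into $I_1,\dots,I_4$, according to the residue modulo 4 of $i$ under (R) and of the first grid index under (F).

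1. Compute $\hat g_1$ on $I_1$.
2. Let $\tilde\alpha$ be $\hat\alpha_1$ computed on $I_2$, with $\hat g=\hat g_1$ and $u=n^{-c_0}$, where $c_0=\frac12\min\{1/(2+D),|\gamma_+|\}$.
3. If $\tilde\alpha<2$, let $\hat g=\hat g_2$, computed on $I_3$. Otherwise keep $\hat g=\hat g_1$.
4. Evaluate $\lambda$ and $\lambda_0$ at $\gamma=-1/\tilde\alpha$, and set
$$u=n^{-\lambda+3\epsilon},\qquad V=n^{-\lambda_0+5\epsilon},\qquad h=n^{-\lambda_0/s-(\lambda-\lambda_0)/s_*}.\tag{7}$$
Take $p=1$ if $\lambda\le\lambda_0+\epsilon/2$ and $p=2$ otherwise. Compute $\hat\alpha_p$ on $I_4$ and return $\hat\gamma_n=-1/\hat\alpha_p$.

The construction serves to establish rates; we make no claim about its computational cost.

## 4 Main results

Fix $L\ge1$ and an integer $J$ with $J\ge\alpha+\beta+1$ for all $\gamma\in[\gamma_-,\gamma_+]$. Let $\mathcal P$ be the class of models (1) with $\gamma\in[\gamma_-,\gamma_+]$ that satisfy the following assumptions.

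**(A.1)** $\|a\|_s\le L$, $\|b\|_s\le L$ and $b\ge1/L$.

**(A.2)** $\bar F_Z$ is continuous, (2) holds, $z^*\le L$, and $|\bar F_Z(q_Z(\mu_j)+t)-\mu_j|\ge|t|/L$ for $|t|\le1/L$ and $j=1,2,3$.

**(A.3)** On $(0,1/L]$, $T$ has the density (3), with $1/L\le\ell(0)\le L$,
$$|\ell(t)-\ell(0)|\le Lt^\beta\qquad\text{and}\qquad|t^j\ell^{(j)}(t)|\le Lt^\beta,\quad1\le j\le J.$$

Assumption (A.2) is a uniform version of the positivity of the density at the three normalizing quantiles. Assumption (A.3) is a differentiated second-order condition. For suitable $\rho$ and $L$, it holds for the beta distributions and for the generalized Pareto and extreme-value distributions with $\gamma<0$.

**Theorem 1.** *Assume (R), or assume (F) and restrict $\mathcal P$ to the models for which*
$$s\le1\qquad\text{or}\qquad d\nu\le\bar\alpha.\tag{8}$$
*There is a constant $C_0$ such that, for every sufficiently small $\epsilon>0$,*
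$$\sup_{P\in\mathcal P}P\big(|\hat\gamma_n-\gamma|>n^{-\beta\lambda+C_0\epsilon}\big)\to0,$$
*where $\beta$ and $\lambda$ are evaluated at the index $\gamma$ of $P$.*

The exponent cannot be improved, even locally. No restriction such as (8) is needed for this.

**Theorem 2.** *Assume (R) or (F). Let $\gamma_0\in(\gamma_-,\gamma_+)$ and evaluate $\beta$ and $\lambda$ at $\gamma_0$. There is $L_0$ such that, for $L\ge L_0$ and every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{P\in\mathcal P,\ |\gamma-\gamma_0|\le n^{-\beta\lambda}}P\big(|\check\gamma-\gamma|>n^{-\beta\lambda-\epsilon}\big)\ge\frac12,$$
*where the infimum is over all estimators. This remains true if $b\equiv1$ is known.*

The last result locates the point where the covariate ceases to be free.

**Theorem 3.** *Assume (R) or (F), with any $s>0$ and $d\ge1$.*

*(i) Suppose that $D<2\beta+(\alpha-2)_+$ for all $\gamma\in[\gamma_-,\gamma_+]$. Take $\epsilon$ small enough, and use $p=1$ and $u=n^{-\lambda}$ in step 4. Then $\hat\gamma_n-\gamma=O_P(n^{\rho/(1-2\rho)})$ uniformly over $\mathcal P$. The derivative bounds in (A.3) are not needed.*

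*(ii) If $D>2\beta+(\alpha-2)_+$ at $\gamma_0$, then $\beta\lambda<-\rho/(1-2\rho)$. Hence, in the setting of Theorem 2, every estimator loses a power of $n$ relative to the iid rate.*

Up to an arbitrarily small power of $n$, the minimax rates are therefore as follows.

| Regime | Condition | Rate |
|---|---|---|
| I | $D\le2\beta+(\alpha-2)_+$ | $n^{\rho/(1-2\rho)}$ |
| II | $2\beta+(\alpha-2)_+<D\le2\beta+2(\alpha-2)_+$ | $n^{-\beta s/(2s+d)}$ |
| III | $D>2\beta+2(\alpha-2)_+$ and, under (F), $d\nu\le s_*\bar\alpha$ | $n^{-\beta(1+\nu)s/(\bar\alpha s+d)}$ |
| IV | (F), $s\le1$ and $d\nu>s\bar\alpha$ | $n^{-\beta s/d}$ |

Regime II exists only for $\gamma>-1/2$. The only case in which the exponent is left open is the grid with $s>1$ and $d\nu>\bar\alpha$. It does not occur when $d=1$ and $\gamma\ge-2$, because $s>1$ then gives $\nu<1/2\le\bar\alpha$.

Regime III has the following informal explanation. Write $u=\eta r$ with $r<1$. The errors of $\hat g$ at two points agree to within $u$ if the points are within distance $h=\eta^{1/s}r^{1/s_*}$, and there are about $n^2h^d$ such pairs. Both members of a pair lie within $u$ of the frontier with probability $u^{2\alpha}$. Such pairs must be separated from accidental near-ties in the layer of width $\eta$, which have probability $u^{2\alpha}r^{-(2\alpha-1)_+}$. The effective sample size is thus $n^2h^du^{2\alpha}r^{(2\alpha-1)_+}$. Equating it to $u^{-2\beta}$ gives $r=\eta^\nu$.

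## 5 Illustration

Consider first the design and smoothness of [1], namely (F) with $d=s=1$. A power of $n$ is lost exactly when $2\beta+(\alpha-2)_+<1$. For $\gamma=-1$, this means $\rho>-1/2$. Small values of $|\rho|$, for which [1] obtains the iid rate under heavy tails, are thus the harmful ones under short tails.

Next, take a smooth density with a jump at the endpoint ($\gamma=\rho=-1$) and Lipschitz functions $a$ and $b$. The exponent equals the iid value $1/3$ for $d\le2$. For $d\ge3$ it is
$$\frac{2d+3}{(d+1)(d+5)}$$
under random design. On the grid it is the same for $d=3,4$, and it drops to $1/d$ for $d\ge5$.

Finally, take $\gamma=-1/4$ and $\rho=-1$, as for an extreme-value distribution. The exponent is $1/3$ for $d/s\le10$ and $4s/(2s+d)$ for $10<d/s\le12$. Regime III begins at $d/s=12$.

## A Appendix: Proofs

Paragraph A.1 contains the analytic lemmas and the construction used for the lower bound. Paragraph A.2 bounds the estimation errors and the distance between two mixtures. The theorems are deduced in Paragraph A.3.

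The letters $c,C$ denote positive constants that do not depend on $n$. In the upper bounds, all constants and stochastic orders are uniform over $\mathcal P$.

### A.1 Auxiliary lemmas

**Lemma 1.** *Let $\|R\|_s\le C$.*

*(i) $|R(x)-R(x')|\le C\|R\|_\infty^{1-s_*/s}|x-x'|^{s_*}$ for all $x,x'$.*

*(ii) Suppose that every cube of a partition of side $H$ contains a point where $R\le t$ and a point where $R\ge-t$. Then $\|R\|_\infty\le C(t+H^s)$.*

*Proof.* (i) This is immediate for $s\le1$. For $s>1$, Taylor's formula on a subcube of side $e\le1$ and the equivalence of norms on polynomials give $\|\nabla R\|_\infty\le C(\|R\|_\infty/e+e^{s-1})$. Take $e=1\wedge\|R\|_\infty^{1/s}$.

(ii) By continuity, every cube contains a point where $|R|\le t$. Hence $\|R\|_\infty\le t+C\|R\|_\infty^{1-s_*/s}H^{s_*}$ by (i). One of the two terms on the right is at least $\|R\|_\infty/2$, and the claim follows. ∎

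**Lemma 2.** *Let $z_0$ range over a compact subset of $(0,\infty)$. Suppose that, for some $\Theta>0$,*
$$U_p(2^ku)=\Theta\Big\{z_0^k\Big(1+\sum_{j=1}^Mc_j2^{-jk}\Big)+e_k\Big\},\qquad k=0,\dots,M+1.$$
*If $\max|c_j|$ and $\max|e_k|$ are small enough, then $|z_p-z_0|\le C\max|e_k|$.*

*Proof.* After division by $\Theta$, the polynomial (6) equals
$$\prod_{l=0}^M(z_0-2^{-l}z)+\sum_{j=1}^Mc_j\prod_{l=0}^M(2^{-j}z_0-2^{-l}z)+\sum_k\pi_k(z)e_k.$$
The first two terms vanish at $z_0$, and $z_0$ is a simple root of the first. The value at $z_0$ is therefore $O(\max|e_k|)$, and the derivative is bounded away from zero on a fixed interval around $z_0$. This interval contains exactly one root, at distance $O(\max|e_k|)$ from $z_0$. It is the selected root, because $U_p(2u)/U_p(u)=z_0+O(\max|c_j|+\max|e_k|)$. ∎

**Lemma 3.** *Assume (A.3) and let $V\to0$. Let $\zeta$ be smooth, equal to $1$ on $[0,cV]$ and to $0$ on $[CV,\infty)$, with $|\zeta^{(j)}|\le C_jV^{-j}$ for all $j$. For $\xi\ge1/V$ and every fixed $k\ge1$,*
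$$\int_0^\infty e^{\mathrm i\xi t}\zeta(t)f(t)\,dt=\ell(0)\Gamma(\alpha)e^{\mathrm i\pi\alpha/2}\xi^{-\alpha}\big\{1+O(\xi^{-\beta})+O((\xi V)^{-k})\big\}.$$

*Proof.* For $y>0$ we have $\int_0^\infty t^{\alpha-1}e^{(\mathrm i\xi-y)t}dt=\Gamma(\alpha)(y-\mathrm i\xi)^{-\alpha}$. If the factor $1-\zeta$ is inserted, $j\ge\alpha+k$ integrations by parts bound the integral by $C\xi^{-j}V^{\alpha-j}$, uniformly in $y$. Letting $y\downarrow0$ gives the contribution of $\ell(0)t^{\alpha-1}$.

Split the remainder $\zeta(t)t^{\alpha-1}(\ell(t)-\ell(0))$ with the factors $\chi(\xi t)$ and $1-\chi(\xi t)$. The first part has $L^1$ norm $O(\xi^{-\alpha-\beta})$. The second vanishes for $t\le1/(2\xi)$, and its $J$th derivative is $O(t^{\alpha+\beta-1-J})$. After $J$ integrations by parts, it also contributes $O(\xi^{-\alpha-\beta})$. ∎

We now turn to the lower bound. In Lemmas 4 and 5 and in Proposition 3, $\alpha$ and $\beta$ correspond to $\gamma_0$.

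Fix a density $f_0$ that is positive and smooth on $(0,\infty)$, equal to $\ell_0t^{\alpha-1}$ near zero, and proportional to $e^{-ct}$ for large $t$. Rescale it and choose $z^*$ so that $Z=z^*-T$ satisfies (2). Then
$$|f_0^{(j)}(t)|\le C_j(1+t^{-j})f_0(t).\tag{9}$$
All densities are extended by zero to $(-\infty,0]$.

**Lemma 4.** *There is $L_0$ with the following property. For every integer $K\ge1$, there is $c_K>0$ such that, for small $u$ and $\delta=c_Ku^\beta$, some function $\Delta$ supported in $[0,u]$ satisfies:*

*(i) $\int t^j\Delta(t)\,dt=0$ for $0\le j<K$, and $|\Delta(t)|\le C\delta\{1+\log(u/t)\}f_0(t)$ on $(0,u]$;*

*(ii) $f_\theta=f_0+\theta\Delta$ obeys $\frac12(1\wedge t/u)^\delta\le f_\theta(t)/f_0(t)\le2$ for $\theta\in[0,1]$;*

*(iii) for $L\ge L_0$, $f_0$ and $f_1$ satisfy (A.2) and (A.3), with indices $\gamma_0$ and $\gamma_1=-1/(\alpha+\delta)$.*

*Proof.* The numbers $\delta^{-1}\int_0^1y^{j+\alpha-1}(y^\delta-1)\chi(y)\,dy$, $j<K$, are bounded. The functions $y^{j+\alpha-1}$ are linearly independent on $(1/2,1)$, so they have a dual family of smooth functions supported there. A combination $q$ of this family, with bounded coefficients, makes the first $K$ moments of
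$$\Delta(t)=f_0(t)\{(y^\delta-1)\chi(y)+\delta q(y)\},\qquad y=t/u,$$
vanish. This gives (i). The ratio $f_\theta/f_0$ lies in $[y^\delta,1]$ for $y\le1/2$ and equals $1+O(\delta)$ otherwise, which gives (ii).

On a fixed neighbourhood of zero, $f_1(t)=t^{\alpha+\delta-1}\ell_0u^{-\delta}\{1+e(t/u)\}$, where
$$e(y)=y^{-\delta}\{1+(y^\delta-1)\chi(y)+\delta q(y)\}-1.$$
This function vanishes for $y\le1/2$. Let $\beta_1=\rho/\gamma_1$. For $y\ge1/2$ and $0\le j\le J$,
$$|y^je^{(j)}(y)|\le C_K\delta(1+|\log y|)\le C_K'\delta y^{\beta_1}.$$
Since $u^\delta\to1$, the last bound is at most $2C_K'c_Kt^{\beta_1}$. For $c_K$ small, (A.3) thus holds with a constant that does not depend on $K$. The two survival functions of $Z$ coincide below $z^*-u$, which gives (A.2). ∎

The frontier will be drawn at random. Let $\sigma>s$ and $\sigma_*=\sigma\wedge1$. Fix exponents $0<\lambda_v<\lambda_w<\lambda_u$ and put
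$$u=n^{-\lambda_u},\quad w=n^{-\lambda_w},\quad v=n^{-\lambda_v},\quad r=w/v,\quad H=v^{1/\sigma}.$$
Let $W$ be the centred stationary Gaussian field on $\mathbb R^d$ with spectral density $(1+|\omega|^2)^{-\sigma-d/2}$. Its paths are locally Hölder of every order below $\sigma$, and its Cameron–Martin space is the Sobolev space of order $\sigma+d/2$ [14, Section 3.1]. Take
$$g=vW(\cdot/H),\qquad a=g-z^*,\qquad b\equiv1.\tag{10}$$
By Fernique's theorem [4], the Hölder norm of $W$ on a fixed cube has Gaussian tails. A union bound gives $\|g\|_s=O_P(H^{\sigma-s}\sqrt{\log n})$. If $L_0>z^*+1$, (A.1) therefore holds with probability tending to one.

Let $\|\phi\|_{\mathbb H}$ be the Cameron–Martin norm associated with $g$. It is a constant multiple of the Sobolev norm of $\phi(H\cdot)/v$. When it is finite, the Cameron–Martin formula [4] states that
$$\mathbb E\,\Phi(g)=\mathbb E[\Phi(g-\tau\phi)\Lambda_\tau],\qquad\Lambda_\tau=\exp\big(\tau G_\phi-\tau^2\|\phi\|_{\mathbb H}^2/2\big),\tag{11}$$
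where $G_\phi$ is a function of $g$ with law $\mathcal N(0,\|\phi\|_{\mathbb H}^2)$.

Fix distinct design points and assume that
$$\text{each ball of radius }4H\text{ centred at a design point contains at most }m\text{ of them, where }mv^{\bar\alpha}\le n^{-c_1}.\tag{12}$$
Here $c_1>0$ is fixed. Choose an integer $k_0\ge1/c_1$, then $K$ such that $n^{k_0+1}(u/w)^K\to0$, and take $\Delta$ from Lemma 4.

Write $g_l=g(x_l)$, $\phi_l=\phi(x_l)$ and $B_i=\{l\ne i:|x_l-x_i|\le H\}$. For $A\in L^1(\mathbb R^n)$, let
$$\langle A\rangle(y)=\mathbb E\,A(g_1-y_1,\dots,g_n-y_n),\qquad\text{so that}\qquad\|\langle A\rangle\|_1\le\|A\|_1.$$
In the next lemma and in Proposition 3, $f=f_\theta$, $f^v=f\chi(\cdot/v)$ and $f^w=f\chi(\cdot/w)$. All bounds are uniform in $\theta\in[0,1]$ and in designs satisfying (12).

**Lemma 5.** *Let $S\subset B_i$ with $|S|\le k_0$, let $\|k\|_1\le1$, and let*
$$A(t)=\Delta(t_i)\prod_{l\in S}k(t_l)\prod_{l\in B_i\setminus S}(f-f^v)(t_l)\prod_{l\notin B_i\cup\{i\}}f(t_l).\tag{13}$$
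*Suppose that $\|\phi\|_{\mathbb H}\le C$, $|\phi|\le Cv$, $\phi_i\ge w$, and $\phi_l=0$ for $l\notin B_i\cup\{i\}$. Suppose also that either $\phi_l=0$ for all $l\in S$, or $k$ is smooth with $|\phi_l|^j\|k^{(j)}\|_1\le C$ for $l\in S$ and $j\le K$. Then $\|\langle A\rangle\|_1\le C(u/w)^K$.*

*Proof.* By the moment conditions, $\Delta=\Psi^{(K)}$ for a function $\Psi$ supported in $[0,u]$ with $\|\Psi\|_1\le u^K\|\Delta\|_1\le Cu^K$. Write $A(t)=\Delta(t_i)F_0(t)$, where $F_0$ does not depend on $t_i$. Let $F_\tau$ be obtained from $F_0$ by replacing each $t_l$ by $t_l-\tau\phi_l$. By (11),
$$\mathbb E[\Psi(g_i+\tau\phi_i-y_i)F_0(g-y)]=\mathbb E[\Psi(g_i-y_i)F_\tau(g-y)\Lambda_\tau].$$
Both sides are $K$ times differentiable in $\tau$ as elements of $L^1(dy)$, because every translated factor has $K$ integrable derivatives. At $\tau=0$, the $K$th derivative of the left side is $\phi_i^K\langle A\rangle$. The derivatives of $\Lambda_\tau$ at zero have bounded first absolute moments. Hence
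$$\|\langle A\rangle\|_1\le C(u/w)^K\max_{j\le K}\big\|\partial_\tau^jF_\tau|_{\tau=0}\big\|_{L^1(\mathbb R^{n-1})}.$$
By Leibniz's rule and the assumption on $S$, it remains to bound the derivatives of the product over $B_i\setminus S$.

Let the $T_l$ be iid with density $f$, and let $\xi_{l,j}=(-\phi_l)^j(f-f^v)^{(j)}(T_l)/f(T_l)$. Then $\xi_{l,0}=1-\chi(T_l/v)$. Since $f=f_0$ on $[v/2,\infty)$, (9) gives, for $j\ge1$,
$$\mathbb E\xi_{l,j}=0,\qquad|\xi_{l,j}|\le Cv(1+1/T_l)\mathbf 1_{\{T_l\ge v/2\}},\qquad\mathbb E\xi_{l,j}^2\le Cv^{\bar\alpha}\log n.$$
Moreover $|\mathbb E\xi_{l,j}\xi_{l,0}|=|\mathbb E\xi_{l,j}\chi(T_l/v)|\le Cv^\alpha$.

The $L^1$ norm of the $j$th derivative of the product, for $j\ge1$, is
$$\mathbb E\Big|\sum_{\sum_lj_l=j}\frac{j!}{\prod_lj_l!}\prod_l\xi_{l,j_l}\Big|.$$
Expand the second moment of this sum over pairs of multi-indices $(j_l),(j_l')$. Each $l$ with $j_l+j_l'\ge1$ contributes a factor $O(v^{\bar\alpha}\log n)$, and every other $l$ a factor at most one. There are $O(m^q)$ pairs with exactly $q$ indices of the first kind. The second moment is thus at most $C\sum_{q=1}^{2j}(mv^{\bar\alpha}\log n)^q$, which is bounded by (12). ∎

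### A.2 Preliminary results

**Proposition 1.** *With probability tending to one,*
$$\|\hat g_1-g\|_\infty\le(\log n)^C\big(n^{-1/(2+D)}+n^{-1/\alpha}\big)\qquad\text{and}\qquad\|\hat g_1\|_s\le C.$$
*If $\tilde\alpha$ is nonrandom and $|\tilde\alpha-\alpha|\le n^{-c}$, then with probability tending to one $\|\hat g_2-g\|_\infty\le(\log n)^Cn^{-1/(\alpha+D)}$.*

*Proof.* The cubes of both partitions have a side $H$ for which $nH^d$ grows as a power of $n$. Each therefore contains at least $cnH^d$ points of the subsample. Under (R), this holds with probability tending to one by Chernoff's bound. We condition on such a design.

For each cube of $\mathcal Q_2$, consider the proportions of indices with $Z_i>q_Z(\mu_j)+3Lkt_n$, for $j=1,2,3$ and $k=-1,0,1$. By Hoeffding's inequality, all of them are within $t_n$ of their means, outside an event of probability $O(ne^{-c\log^2n})$.

The function $q_j=a+bq_Z(\mu_j)$ then satisfies the constraints, since $|q_Z(\mu_j)|\le1$. Almost surely, so do all functions of the ball that are close enough to it, so $\hat q_j$ exists. If $\hat q_j-q_j>3L^2t_n$ on a whole cube, (A.2) shows that the proportion of $Y_i>\hat q_j(x_i)$ in that cube is at most $\mu_j-2t_n$. This contradicts the definition of $\hat q_j$. The inequality $\hat q_j-q_j<-3L^2t_n$ on a whole cube is excluded in the same way. Lemma 1(ii) gives $\|\hat q_j-q_j\|_\infty\le Ct_n$.

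It follows that the $i$th standardized residual differs from $Z_i$ by at most $Ct_n(1+|Z_i|)$. With probability tending to one, $\min_iT_i\le(\log^2n/n)^{1/\alpha}$. Thus $|\hat z-z^*|\le Ct_n+(\log^2n/n)^{1/\alpha}$, and the claims on $\hat g_1$ follow.

For $\hat g_2$, we have $nH^d(t_n')^\alpha\asymp\log^2n$. With probability tending to one, every cube then contains an index with $b(x_i)T_i<t_n'$. In that case $g$, and all functions of the ball close enough to it, are admissible, so $\hat g_2$ exists. At such an index, $\hat g_2(x_i)\ge Y_i\ge g(x_i)-t_n'$. At the index attaining the minimum in the definition of $\hat g_2$, we have $\hat g_2(x_i)\le Y_i+t_n'\le g(x_i)+t_n'$. Lemma 1(ii) concludes. ∎

**Proposition 2.** *Let the design and $R=\hat g-g$ be nonrandom, with $|I|\asymp n$ and $u\to0$.*

*(i) If $\|R\|_\infty\le un^{-\epsilon}$ and $nu^\alpha\to\infty$, then $\hat\alpha_1-\alpha=O_P(u^\beta+(nu^\alpha)^{-1/2})$.*

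*(ii) Suppose that $U_2$ involves $N$ pairs and that each index belongs to at most $m'$ of them. Suppose that $V\to0$, $\|R\|_\infty\le V/4$, $u\le Vn^{-\epsilon}$, and $|R(x_i)-R(x_l)|\le un^{-\epsilon}$ for each pair. If*
$$\Sigma^2:=\frac{(V/u)^{(2\alpha-1)_+}\log(V/u)+m'V^\alpha}{Nu^{2\alpha}}\to0,$$
*then $\hat\alpha_2-\alpha=O_P(u^\beta+n^{-1}+\Sigma)$.*

*Proof.* Write $\hat T_i=b_iT_i+R_i$, with $b_i=b(x_i)$ and $R_i=R(x_i)$. Let $u_k=2^ku$ for $0\le k\le M+1$.

(i) A change of variable gives
$$\mathbb E\psi(\hat T_i/u_k)=(u_k/b_i)^\alpha\int\psi(y)(y-R_i/u_k)^{\alpha-1}\{\ell(0)+O(u^\beta)\}\,dy.$$
Expand in $R_i/u_k=2^{-k}R_i/u$ to order $M$. The remainder is $O(1/n)$. Also $\operatorname{var}U_1(u_k)\le Cnu^\alpha$. Lemma 2 therefore applies with $z_0=2^\alpha$, $\Theta\asymp nu^\alpha$, $c_j=O(n^{-\epsilon})$ and $e_k=O_P(u^\beta+(nu^\alpha)^{-1/2})$.

(ii) Let $\varphi_i(\omega)=\mathbb E[\chi(\hat T_i/V)e^{\mathrm i\omega\hat T_i/u_k}]$ for $\omega\in[1,2]$. Lemma 3, with $\zeta(t)=\chi((b_it+R_i)/V)$ and $\xi=\omega b_i/u_k$, gives
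$$\varphi_i(\omega)=\ell(0)\Gamma(\alpha)e^{\mathrm i\pi\alpha/2}e^{\mathrm i\omega R_i/u_k}\Big(\frac{u_k}{\omega b_i}\Big)^\alpha\{1+O(u^\beta+1/n)\}.\tag{14}$$
Let $\Upsilon_{il}$ be the summand of $U_2(u_k)$. Its mean is $\operatorname{Re}\int\psi\varphi_i\overline{\varphi_l}$, that is,
$$\ell(0)^2\Gamma(\alpha)^2\frac{u_k^{2\alpha}}{(b_ib_l)^\alpha}\Big\{\int\psi(\omega)\omega^{-2\alpha}\cos\frac{\omega(R_i-R_l)}{u_k}\,d\omega+O(u^\beta+1/n)\Big\}.$$
Expand the cosine to order $M$. The means of the $U_2(u_k)$ then have the form required in Lemma 2, with $z_0=2^{2\alpha}$, $\Theta\asymp Nu^{2\alpha}$, $c_j=O(n^{-\epsilon})$ and $e_k=O(u^\beta+1/n)$. It remains to show that $\operatorname{var}U_2(u_k)\le C\Theta^2\Sigma^2$.

The summand vanishes unless $b_iT_i\le2V$ and $b_lT_l\le2V$. In that range, $P((j-1)u<b_iT_i\le ju)\le Cu^\alpha j^{\alpha-1}$. Since $\check\psi(y)^2\le C(1+|y|)^{-2}$ and $|R_i-R_l|\le u$,
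$$\mathbb E\Upsilon_{il}^2\le Cu^{2\alpha}\sum_{j,j'\le3V/u}\frac{(jj')^{\alpha-1}}{(1+|j-j'|)^2}\le Cu^{2\alpha}\sum_{j\le3V/u}j^{2\alpha-2}\le Cu^{2\alpha}(V/u)^{(2\alpha-1)_+}\log(V/u).$$
By (14), $|\mathbb E(\Upsilon_{il}\mid T_i)|\le Cu^\alpha\mathbf 1_{\{b_iT_i\le2V\}}$. Two summands sharing exactly one index thus have covariance $O(u^{2\alpha}V^\alpha)$, and there are at most $2Nm'$ such ordered couples. Summands with disjoint indices are independent. This proves the variance bound. ∎

We return to the setting (10)–(12). When $T$ has density $f_\theta$, the responses have the mixture density $p_\theta=\langle\prod_lf_\theta(t_l)\rangle$. Let $d_{il}=|x_l-x_i|/H$, and define the clusters around $i$ by
$$\mathcal S_i=\Big\{S\subset B_i:\ 1\le|S|\le k_0,\ \prod_{l\in S}d_{il}^{\sigma_*}<r\Big\}.$$

**Proposition 3.** *Under (12),*
$$\|p_1-p_0\|_1\le o(1)+C\Big\{\delta^2v^\alpha r^{2\alpha+(2\alpha-1)_+}\sum_{i=1}^n\sum_{S\in\mathcal S_i}v^{\alpha|S|}\Big\}^{1/2}.$$

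*Proof.* It suffices to prove the same bound for $\|\partial_\theta p_\theta\|_1$. Let $A_{i,S}$ and $A_{i,S}'$ be the function (13) with $k=f^v$ and $k=f^v-f^w$ respectively. Expanding $f=f^v+(f-f^v)$ on $B_i$ gives
$$\partial_\theta p_\theta=\sum_i\sum_{S\subset B_i}\langle A_{i,S}\rangle.$$

*Step 1: negligible terms.* The terms with $|S|>k_0$ have total norm at most $Cn\sum_{q>k_0}(Cmv^\alpha)^q=o(1)$.

Next, let $|S|\le k_0$ and $S\notin\mathcal S_i$, which includes the empty set. If $\sigma\le1$, let $e=\min_{l\in S}d_{il}$, with $e=1$ for empty $S$, and take
$$\phi(x)=ve^\sigma\chi\big(|x-x_i|/(eH)\big).$$
The Sobolev norm of order $\sigma+d/2$ of $e^\sigma\chi(|\cdot|/e)$ is bounded for $e\le1$, so $\|\phi\|_{\mathbb H}\le C$. If $\sigma>1$, take
$$\phi(x)=v\chi\big(|x-x_i|/H\big)\prod_{l\in S}\frac{(x_l-x)\cdot(x_l-x_i)}{H|x_l-x_i|}.$$
After rescaling, this is a fixed cutoff times a polynomial with bounded degree and coefficients, so again $\|\phi\|_{\mathbb H}\le C$. In both cases $|\phi|\le Cv$, $\phi_l=0$ for $l\in S$, and $\phi_i\ge v\prod_{l\in S}d_{il}^{\sigma_*}\ge w$. Lemma 5 gives $\|\langle A_{i,S}\rangle\|_1\le C(u/w)^K$.

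For $S\in\mathcal S_i$, apply Lemma 5 to $A_{i,S}'$ with $\phi(x)=w\chi(|x-x_i|/H)$. This is allowed because $\|(f^v-f^w)^{(j)}\|_1\le Cw^{-j}$ by (9). We obtain $\|\langle A_{i,S}'\rangle\|_1\le C(u/w)^K$.

There are $O(n^{k_0+1})$ terms of the last two kinds. By the choice of $K$, their total is $o(1)$.

*Step 2: the remaining terms.* What is left is $\sum_i\langle A_i^*\rangle$, where
$$A_i^*(t)=\sum_{S\in\mathcal S_i}(A_{i,S}-A_{i,S}')(t)=\Delta(t_i)\,\Omega_i(t)\prod_{l\ne i}f(t_l),$$
$$\Omega_i(t)=\sum_{S\in\mathcal S_i}\Big[\prod_{l\in S}\chi(t_l/v)-\prod_{l\in S}\{\chi(t_l/v)-\chi(t_l/w)\}\Big]\prod_{l\in B_i\setminus S}\{1-\chi(t_l/v)\}.$$
Each bracket lies between zero and its first product, so $0\le\Omega_i\le1$. A bracket vanishes unless all its variables are at most $v$ and one of them is at most $w$. Hence
$$\Omega_i(t)^2\le\sum_{S\in\mathcal S_i}\sum_{l_0\in S}\mathbf 1_{\{t_{l_0}\le w\}}\prod_{l\in S}\mathbf 1_{\{t_l\le v\}}.\tag{15}$$

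Let $\mathbf T=(T_1,\dots,T_n)$ have iid coordinates with density $f$, independent of $g$. If $\alpha\le1/2$, put $X_i=A_i^*(\mathbf T)/\prod_lf(T_l)$. If $\alpha>1/2$, we also average over the local height of the frontier. Let $\phi(x)=v\chi(|x-x_i|/(2H))$, so that $\phi_l=v$ for $l\in B_i\cup\{i\}$, and put
$$X_i=\int_1^2\Lambda_\tau\,\frac{A_i^*(T_1-\tau\phi_1,\dots,T_n-\tau\phi_n)}{\prod_lf(T_l)}\,d\tau .$$
Since $\tau\phi_l\ge0$, the numerator vanishes wherever the denominator does. In both cases, using (11) in the second,
$$\langle A_i^*\rangle(y)=\mathbb E\Big[X_i(g,g-y)\prod_lf(g_l-y_l)\Big].$$
Integrating in $y$ gives $\|\sum_i\langle A_i^*\rangle\|_1\le\mathbb E|\sum_iX_i|$.

Given $g$, the variable $X_i$ is centred, because $\int\Delta=0$ and $\Omega_i$ does not depend on $t_i$. It depends only on the $T_l$ with $|x_l-x_i|\le2H$, and it vanishes unless $T_i\le3v$. Thus $\mathbb EX_iX_l=0$ when $|x_i-x_l|>4H$. For the other couples, use
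$$2|X_iX_l|\le X_i^2\mathbf 1_{\{T_l\le3v\}}+X_l^2\mathbf 1_{\{T_i\le3v\}}.$$
With $N_i=\#\{l:|x_l-x_i|\le4H,\ T_l\le3v\}$, we obtain
$$\mathbb E\Big(\sum_iX_i\Big)^2\le\sum_i\mathbb E[X_i^2N_i]\le\sum_i\mathbb E[X_i^22^{N_i}].\tag{16}$$
The weight $2^{N_i}$ is a product over coordinates, so the integrals below factorize once (15) is inserted.

*Step 3: the case $\alpha\le1/2$.* Fix $(S,l_0)$ in (15). By Lemma 4, coordinate $i$ contributes at most $2\int\Delta^2/f\le C\delta^2u^\alpha$. Coordinate $l_0$ contributes at most $Cw^\alpha$, and each other coordinate of $S$ at most $Cv^\alpha$. The remaining coordinates contribute at most $(1+Cv^\alpha)^m\le C$ in total. Therefore
$$\mathbb E[X_i^22^{N_i}]\le C\delta^2v^\alpha r^{2\alpha}\sum_{S\in\mathcal S_i}v^{\alpha|S|}.$$

*Step 4: the case $\alpha>1/2$.* The integrand defining $X_i$ vanishes unless $0\le T_i-\tau v\le u$, which confines $\tau$ to a set of length at most $u/v$. By the Cauchy–Schwarz inequality and $\mathbb E\Lambda_\tau^2\le C$,
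$$\mathbb E[X_i^22^{N_i}]\le C\,\frac uv\,\sup_{1\le\tau\le2}\int\frac{A_i^*(t-\tau\phi)^2}{\prod_lf(t_l)}\,2^{N_i(t)}\,dt.$$
Fix $(S,l_0)$ in (15). For the coordinates in $S\cup\{i\}$, the denominator is evaluated in $[v,3v]$ and is of order $v^{\alpha-1}$. Coordinate $i$ thus contributes at most $C\delta^2u^{2\alpha-1}v^{1-\alpha}$, coordinate $l_0$ at most $Cw^{2\alpha-1}v^{1-\alpha}$, and each other coordinate of $S$ at most $Cv^\alpha$.

Coordinates farther than $4H$ from $x_i$ contribute $1$. Every other coordinate has a shift $e\in[0,2v]$ and contributes
$$1+\int_0^\infty\frac{\{f(t-e)-f(t)\}^2}{f(t)}\,dt+\int_0^{3v}\frac{f(t-e)^2}{f(t)}\,dt.\tag{17}$$
For $t\ge8v$, (9) gives $|f(t-e)-f(t)|\le Cv(1+1/t)f(t)$. This range contributes $O(v^{\bar\alpha}\log n)$. On the remaining range, $\int_0^{8v}f\le Cv^\alpha$, and Lemma 4(ii) gives
$$\int_0^{8v}\frac{f(t-e)^2}{f(t)}\,dt\le C\int_e^{8v}(t-e)^{2\alpha-2}t^{1-\alpha}(8v/t)^\delta\,dt\le Cv^\alpha.$$
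The last inequality follows by splitting at $t=2e$ and using $2\alpha-2>-1$. Hence (17) is $1+O(v^{\bar\alpha}\log n)$, and by (12) the product of at most $m$ such factors is bounded. Collecting the factors and using $u\le w$,
$$\mathbb E[X_i^22^{N_i}]\le C\delta^2v^\alpha r^{4\alpha-1}\sum_{S\in\mathcal S_i}v^{\alpha|S|}.$$
Steps 3 and 4, together with (16), prove the proposition. ∎

### A.3 Proofs of main results

*Proof of Theorem 1.* At each stage we condition on the subsamples already used. By Proposition 1, $\|\hat g_1-g\|_\infty\le n^{-2c_0+o(1)}$ with probability tending to one. Since $n^{1-\alpha c_0}\ge n^{1/2}$, Proposition 2(i) gives $|\tilde\alpha-\alpha|\le n^{-c}$ with probability tending to one.

The exponents $\lambda$ and $\lambda_0$ are Lipschitz functions of $\alpha$. The sequences (7) therefore differ by factors $1+o(1)$ from those computed at the true $\alpha$, which we use from now on. Whichever estimator is selected in step 3, Proposition 1 shows that $R=\hat g-g$ satisfies
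$$\|R\|_s\le C,\qquad\|R\|_\infty\le(\log n)^C\,(\eta+n^{-1/\alpha})\tag{18}$$
with probability tending to one. Recall that $\lambda\le1/(\alpha+2\beta)<1/\alpha$.

If $p=1$, then $\lambda\le\lambda_0+\epsilon$, and (18) gives $\|R\|_\infty\le un^{-\epsilon}$. Also $(nu^\alpha)^{-1/2}\le Cu^\beta$. Proposition 2(i) bounds the error by $O_P(n^{-\beta\lambda+3\beta\epsilon})$.

If $p=2$, then $\lambda_0<\lambda<1/\alpha$. Hence $\nu>0$ and $\|R\|_\infty\le\eta n^\epsilon\le V/4$. Put $r=n^{\lambda_0-\lambda}$, so that
$$\eta^\nu\le r\le1,\qquad u\asymp\eta rn^{3\epsilon},\qquad h\asymp\eta^{1/s}r^{1/s_*}.$$
In particular $u\le Vn^{-\epsilon}$. For each pair in $U_2$, Lemma 1(i) gives $|R(x_i)-R(x_l)|\le Cn^\epsilon\eta r\le un^{-\epsilon}$. By (4),
$$n^2h^d(\eta r)^{2\alpha+2\beta}r^{(2\alpha-1)_+}\asymp\eta^{-\kappa\nu}r^\kappa\ge1,\tag{19}$$
which implies $n^2h^d\to\infty$.

We claim that $N\ge cn^2h^d$ and $m'\le C(nh^d+\log n)$ with probability tending to one. Under (R), $\mathbb EN\asymp n^2h^d$ and $\operatorname{var}N\le C(n^2h^d+n^3h^{2d})$. The first claim follows from Chebyshev's inequality, and the second from Chernoff's bound and a union bound.

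Under (F), both claims follow by counting grid points, provided that $h\ge(1+o(1))n^{-1/d}$. For $s\le1$, this holds because $h\sim n^{-\lambda/s}$ and $\lambda\le s/d$. For $s>1$, it holds because $nh^d\sim\eta^{-\bar\alpha}r^d\ge\eta^{d\nu-\bar\alpha}\ge1$ by (8).

Since $nh^d\eta^\alpha\le C$, we have $m'V^\alpha\le Cn^{5\alpha\epsilon}$. Together with (19), this gives
$$\Sigma^2\le\frac{n^{C\epsilon}\,r^{-(2\alpha-1)_+}}{n^2h^d(\eta r)^{2\alpha}}\le n^{C'\epsilon}(\eta r)^{2\beta}=n^{-2\beta\lambda+C'\epsilon},$$
where $C$ and $C'$ do not depend on $\epsilon$. Proposition 2(ii) bounds the error by $O_P(n^{-\beta\lambda+C''\epsilon})$. The map $\alpha\mapsto-1/\alpha$ is Lipschitz on the range of $\alpha$, and the theorem follows. ∎

*Proof of Theorem 2.* Choose $\lambda_u\in(\lambda,\lambda+\epsilon/\beta)$. The indices of $f_0$ and $f_1$ differ by a quantity of order $\delta\asymp n^{-\beta\lambda_u}$. It suffices to find a law for $g$, satisfying (A.1) with probability tending to one, under which the total variation distance between the two laws of the data tends to zero. Indeed, the two error probabilities of any test then sum to at least $1-o(1)$. Apply this to the test that selects whichever of $\gamma_0,\gamma_1$ is closer to $\check\gamma$. Under some admissible model, $\check\gamma$ must err by at least $|\gamma_1-\gamma_0|/2$ with probability at least $1/2-o(1)$.

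The exponent $\lambda_u$ exceeds one of the terms in (5), which gives three cases.

*Case $\lambda_u>1/(\alpha+2\beta)$.* Take $g=0$ and $K=1$. Then $n\int\Delta^2/f_0\le Cnu^{\alpha+2\beta}\to0$, so the $\chi^2$ divergence between the two product laws tends to zero.

*Case (F) and $\lambda_u>s/d$.* Choose $\sigma>s$ and $\sigma/d<\lambda_v<\lambda_w<\lambda_u$. Then $H=o(n^{-1/d})$, so (12) holds with $m=1$ and every $\mathcal S_i$ is empty. Proposition 3 gives $\|p_1-p_0\|_1\to0$.

*Case $\lambda_u>\lambda_0(1+\nu)$.* Take $\sigma$ slightly above $s$, $\lambda_v$ slightly above $1/(\bar\alpha+d/\sigma)$, $\lambda_w$ slightly below $\lambda_u$, and $d'$ slightly below $d$. Then $nH^d$ is a positive power of $n$ and $nH^dv^{\bar\alpha}$ is a negative power. Thus (12) holds with $m=CnH^d$, surely under (F) and with probability tending to one under (R). By the definition of $\mathcal S_i$,
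$$\sum_{S\in\mathcal S_i}v^{\alpha|S|}\le r^{d'/\sigma_*}\sum_{\emptyset\ne S\subset B_i}\ \prod_{l\in S}v^\alpha d_{il}^{-d'}.$$
Under (F), $\sum_{l\in B_i}d_{il}^{-d'}\le CnH^d$. Under (R) and given $x_i$, the variables $d_{il}^{-d'}\mathbf 1_{\{l\in B_i\}}$ are independent, with means at most $CH^d$. In both cases, the expectation of the right side over the design is at most
$$r^{d'/\sigma_*}\sum_{q\ge1}(CnH^dv^\alpha)^q\le Cr^{d'/\sigma_*}nH^dv^\alpha.$$
Apply Proposition 3 conditionally on the design, and then Jensen's inequality. The $L^1$ distance between the two laws of the data is at most
$$o(1)+C\Big\{u^{2\beta}\,n^2\,v^{d/\sigma+2\alpha}\,(w/v)^{d'/\sigma_*+2\alpha+(2\alpha-1)_+}\Big\}^{1/2}.$$
The expression in braces is a power of $n$. As $(\sigma,\lambda_v,\lambda_w,d')\to(s,\lambda_0,\lambda_u,d)$, identity (4) shows that its exponent tends to
$$\lambda_0\big(D-2\beta-2(\alpha-2)_+\big)-\kappa(\lambda_u-\lambda_0)\le\kappa\{\lambda_0(1+\nu)-\lambda_u\}<0.$$
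Fix the four parameters so that the exponent is negative, and then fix $c_1$, $k_0$ and $K$. The distance tends to zero. ∎

*Proof of Theorem 3.* We use the identity
$$\frac1{\alpha+2\beta}=\lambda_0\Big(1+\frac{D-2\beta-(\alpha-2)_+}{\alpha+2\beta}\Big).\tag{20}$$

(i) By (20) and compactness, $\lambda=1/(\alpha+2\beta)\le\min(\lambda_0,1/\alpha)-2\epsilon$ on $[\gamma_-,\gamma_+]$ for small $\epsilon$. As in the proof of Theorem 1, with probability tending to one we have $u\sim n^{-1/(\alpha+2\beta)}$ and (18), hence $\|R\|_\infty\le un^{-\epsilon}$. Proposition 2(i) gives the rate $n^{-\beta/(\alpha+2\beta)}=n^{\rho/(1-2\rho)}$. Neither Proposition 1 nor Proposition 2(i) uses the derivatives of $\ell$.

(ii) The fraction in parentheses in (20) is now positive. It exceeds $\nu$ because $\kappa>\alpha+2\beta$. Hence $\lambda\le\lambda_0(1+\nu)<1/(\alpha+2\beta)$, and Theorem 2 applies. ∎
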